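# How Much Geometry Can an Adaptive Method Learn? The $\kappa^{3/4}$ Price of an Unknown Diagonal Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex objectives that are $L$-smooth in an unknown diagonal metric $H$ with $I\preceq H\preceq\kappa I$. Gradient descent preconditioned by $H$ finds an $\varepsilon$-stationary point in that metric with $O(N)$ queries, where $N=L\Delta/\varepsilon^2$ and $\Delta$ is the initial gap. We determine the dimension-free cost of not knowing $H$. Deterministic methods that see only gradients, including AdaGrad and Adam with any clipping, need $\Omega(\kappa N)$ queries, which is no better than a scalar stepsize. With exact values and gradients, the optimal deterministic complexity is $\widetilde\Theta(\kappa^{3/4}N)$. The lower bound holds even for halving the objective gap under a Polyak–Łojasiewicz inequality. It extends to randomized methods with bounded queries under arbitrarily small noise. The upper bound holds under generalized smoothness and is attained by a clipped method with no preconditioner.

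## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X} f(x),\tag{1}$$
where $f$ is nonconvex and its coordinates live on different scales. We describe these scales by a diagonal matrix $H$ with $I\preceq H\preceq\kappa I$, and suppose that $f$ is $L$-smooth in the norm $\|x\|_H=\|H^{1/2}x\|$. If $H$ is known, the update $x\leftarrow x-H^{-1}\nabla f(x)/L$ reaches $\|\nabla f\|_{H^{-1}}\le\varepsilon$ in $O(N)$ steps, where
$$N:=L\Delta/\varepsilon^2 .$$
The scalar stepsize $1/(\kappa L)$ gives $O(\kappa N)$. AdaGrad [Duchi et al., 2011], Adam [Kingma and Ba, 2015] and their relatives try to recover the lost factor $\kappa$ by learning a metric as they run.

Mazumder et al. [2026] ask what AdaGrad's metric actually learns. They show that one heavy-tailed shock can make it follow the noise instead of the curvature, which they call *anisotropic miscalibration*. They then prove that clipping restores a high-probability guarantee. That guarantee is Euclidean and depends on the largest curvature, so it does not say whether the repaired metric is a good one. We remove the noise and ask the underlying question:

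> *Can any first-order method learn the anisotropy of a nonconvex objective well enough to match the right diagonal metric? If not, how much of the factor $\kappa$ can it recover?*

In high dimension, no deterministic method can match the right metric. The recoverable part is $\kappa^{1/4}$, up to logarithms.

### 1.1 Our Contributions

- **Negative result for AdaGrad-type methods (Proposition 1).** Every deterministic gradient-only method needs $\Omega(\kappa N)$ queries, whatever its clipping, warm start or momentum.

- **A lower bound beyond AdaGrad (Theorems 1 and 2).** Every deterministic method with exact values and gradients needs $\widetilde\Omega(\kappa^{3/4}N)$ queries. On the same instances, $\lceil N\rceil$ correctly preconditioned steps halve the objective gap, and the method fails to do so. The separation therefore does not depend on how stationarity is measured.

- **A matching upper bound (Theorem 3).** A deterministic method with $O(d)$ memory uses $O(\kappa^{3/4}N\log 2\kappa)$ queries under sub-quadratic generalized smoothness. It is rotation invariant, so coordinate-wise adaptation cannot improve the worst-case exponent.

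- **A resisting oracle for diagonal geometry (Lemma 7).** The usual adversary hides information by rotating the space, which destroys diagonal structure. Ours uses sparse linear forms that agree with dense ones on all past queries.

### 1.2 Preliminaries

Methods start at $0$. They know $d,\kappa,L,\Delta,\varepsilon$, but not $H$. A method's output counts as its last query. We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive absolute constants, and we assume $N\ge1$.

**Assumption 1.** The function $f$ is closed and differentiable on an open domain $\mathcal X\subseteq\mathbb R^d$, and $f(0)-f^\star\le\Delta$, where $f^\star=\inf f$.

#### 1.2.1 Generalized Smoothness in an Unknown Metric

Following Li et al. [2023], a function $F$ is $\ell$-smooth if $\|\nabla^2F\|\le\ell(\|\nabla F\|)$ almost everywhere, where $\ell$ is positive, continuous and nondecreasing. We call $\ell$ sub-quadratic if $\ell(u)/u^2\to0$.

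**Assumption 2.** For some diagonal $H$ with $I\preceq H\preceq\kappa I$, the function $z\mapsto f(H^{-1/2}z)$ is $\ell$-smooth with sub-quadratic $\ell$.

We use the following result, written in the variable $x=H^{-1/2}z$.

**Lemma 1** (Li et al. [2023]; Lemmas 1–2 in Mazumder et al. [2026]). *Under Assumptions 1 and 2, let $G=\sup\{u\ge0:u^2\le2\ell(2u)\Delta\}$ and $L=\ell(2G)$. Then $G^2=2L\Delta<\infty$. If $f(a)-f^\star\le\Delta$, the ball $\{\|x-a\|_H\le G/L\}$ lies in $\mathcal X$, and on this ball*
$$\|\nabla f(x)-\nabla f(y)\|_{H^{-1}}\le L\|x-y\|_H.\tag{2}$$

We say that $f$ is *$L$-smooth in $H$* if (2) holds on all of $\mathbb R^d$. This is the case $\ell\equiv L$, and our lower bounds need only this case.

**Definition 1.** The class $\mathcal F(L,\Delta,\varepsilon,\kappa)$ consists of the functions $f:\mathbb R^d\to\mathbb R$ with $f^\star=0$ and $f(0)=\Delta$ that have the following property. For some diagonal $H$ with $I\preceq H\preceq\kappa I$, the function $f$ is $L$-smooth in $H$ and
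$$\|\nabla f(x)\|_{H^{-1}}^2\ge2\varepsilon^2\min\{1,f(x)/\Delta\}\quad\text{for all }x.\tag{3}$$

On the initial sublevel set, (3) is a Polyak–Łojasiewicz (PL) inequality with condition number $N$. Each correctly preconditioned gradient step multiplies $f$ by at most $1-1/N$. Moreover, $f(x)>\Delta/2$ implies $\|\nabla f(x)\|_{H^{-1}}>\varepsilon$. A lower bound for halving the gap is thus also a lower bound for stationarity.

## 2 Hidden Anisotropy and the Failure of Metric Learning

We begin with methods that, like AdaGrad, never evaluate $f$.

**Proposition 1** (Gradient-only methods). *Let $N\ge164$, $T=\lfloor\kappa N/656\rfloor$ and $d=16(T+1)$. For every deterministic method that receives only exact gradients, there is an $f\in\mathcal F(L,\Delta,\varepsilon,\kappa)$ such that $f(x_t)>\Delta/2$ for all $t\le T$.*

*Proof sketch.* The adversary always returns the same gradient. Afterwards it places thin walls between the queries, using only coordinates with $H_{ii}=\kappa$. The proof is in Appendix A.2. ∎

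Function values allow a method to locate such walls by bisection. Our main lower bound limits what this can achieve.

**Theorem 1** (Exact first-order methods). *Let $\kappa\ge16$ and $N\ge C\log^8(\kappa N)$. There are*
$$T\ge\frac{c\,\kappa^{3/4}N}{\log^8(\kappa N)}\qquad\text{and}\qquad d=O(\kappa^2N^2)$$
*with the following property. For every deterministic method that receives $(f(x_t),\nabla f(x_t))$, there is an $f\in\mathcal F(L,\Delta,\varepsilon,\kappa)$ on $\mathbb R^d$ such that*
$$f(x_t)>\Delta/2\quad\text{and}\quad\|\nabla f(x_t)\|_{H^{-1}}>\varepsilon\qquad\text{for all }t\le T.$$

*Proof sketch.* We construct a chain $\Phi$ with $n\approx\sqrt\kappa$ stages, whose directions must be discovered in order and whose gradient norm is $\widetilde\Theta(1)$ everywhere. Let the rows of $U$ be these directions. After the interaction, the adversary chooses a matrix $B$ that agrees with $U$ on every query but reads only coordinates with large $H_{ii}$. The function
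$$\Phi(Bx)+n\Big[\Phi\Big(Bx+\tfrac1n(U-B)x\Big)-\Phi(Bx)\Big]$$
has the same value and gradient as $\Phi(Ux)$ at every query. On the unread coordinates, however, its curvature is $n$ times smaller. All $n$ stages together are therefore worth only $\widetilde O(1)$ correctly preconditioned steps.

A telescoping sum of small ripples then withholds each stage's direction for $D\approx\kappa^{1/4}$ queries. This gives $nD\approx\kappa^{3/4}$ queries in total. Chaining $\widetilde\Omega(N)$ copies completes the construction. The proof is in Appendices A.3–A.5. ∎

**Theorem 2** (Randomized methods). *Take the parameters and $T$ of Theorem 1, and fix any $\sigma>0$ and $\bar R<\infty$. In sufficiently high dimension there is a random $f\in\mathcal F(L,\Delta,\varepsilon,\kappa)$, with an unbiased oracle for $(f,\nabla f)$ of variance at most $\sigma^2$, such that the following holds. Every randomized method with $\|x_t\|\le\bar R$ has, with probability at least $4/5$, $f(x_t)>\Delta/2$ for all $t\le T$.*

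The noise distribution may depend on the point and the time, as in Mazumder et al. [2026]. The proof is in Appendix A.6.

## 3 Related Work

**Table 1.** The cost of an unknown diagonal metric.

| Work | Objective | Access | Result |
|---|---|---|---|
| Jambulapati et al. [2023] | convex quadratic | matrix–vector products | $\widetilde O(\kappa_\star^{3/2})$ products to find a near-optimal metric |
| Kunstner et al. [2023] | strongly convex | values, gradients | within a factor $\sqrt{2d}$ of the best metric |
| Scalar gradient descent | nonconvex | gradients | $O(\kappa N)$ |
| Carmon et al. [2020] | nonconvex, $H=I$ | values, gradients | $\Omega(N)$ |
| **This work** | nonconvex | gradients, deterministic | $\Theta(\kappa N)$ |
| **This work** | nonconvex | values, gradients, deterministic | $\widetilde\Theta(\kappa^{3/4}N)$ |

Here $\kappa_\star$ is the condition number after optimal diagonal scaling. To our knowledge, $\Omega(N)$ and $O(\kappa N)$ were the only dimension-free bounds previously stated that apply to our problem.

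**Adaptive Methods and Anisotropic Smoothness.** Liu et al. [2025] and Jiang et al. [2025] analyze AdaGrad under coordinate-wise smoothness. Their nonconvex bounds involve the sum of the curvatures and do not compete with the metric $H$. Kim and Fan [2026] tune Adam using known coordinate-wise curvatures and prove a lower bound for a particular family of Adam variants. Carmon and Hinder [2024] formalize the price of adaptivity for unknown scalar parameters in stochastic convex problems.

**Oracle Lower Bounds.** We use resisting oracles [Nemirovski and Yudin, 1983] and zero-chains [Carmon et al., 2020]. Yue et al. [2023] treat PL functions in a known metric. The constant-gradient adversary in Proposition 1 adapts a one-dimensional argument of Chewi et al. [2023]. Our smooth gates and the rare correction in Theorem 2 follow Arjevani et al. [2023]. Kornowski [2026] builds Lipschitz zero-chains for nonsmooth problems. We need a smooth chain with an explicit derivative at its frontier, and construct one directly.

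**Bundle Steps and Goldstein Stationarity.** Our method averages nearby gradients, as do Wolfe [1975], Goldstein [1977] and Zhang et al. [2020]. It uses the bisection idea of Jordan et al. [2023], and takes many short steps within one ball as in Cutkosky et al. [2023]. We add a clipped step that turns large gradients into descent.

## 4 New Upper Bounds

The method keeps a convex combination $v$ of nearby gradients. When a short step along $-v$ fails, bisection finds a gradient that disagrees with $v$, at a point whose value is no higher. If that gradient is small, it shortens $v$. If it is large, it gives descent directly. We write $\operatorname{clip}(g;\Gamma)=\min\{1,\Gamma/\|g\|\}g$.

> **Algorithm 1: Clipped bundle descent**
>
> **Input:** point $x$, accuracy $\varepsilon$, threshold $\Gamma\ge\varepsilon$, step length $\rho$, integer $J$.
>
> Run in epochs. At the start of each epoch, set $a\leftarrow x$ and leave $v$ undefined. Then perform $2J$ iterations:
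>
> 1. If $v$ is undefined, set $y\leftarrow x$ and go to 4. Otherwise let $e=v/\|v\|$ and $\chi(s)=f(x-se)-f(x)+s\|v\|/4$.
> 2. *(Descent step.)* If $\chi(\rho)\le0$, set $x\leftarrow x-\rho e$ and end the iteration.
> 3. Bisect $[0,\rho]$ for $\lceil\log_2\kappa\rceil$ rounds, keeping an interval $[s_-,s_+]$ with $\chi(s_-)\le0<\chi(s_+)$. Set $y\leftarrow x-s_-e$.
> 4. *(Clipped step.)* Let $g=\nabla f(y)$. If $\|g\|>\Gamma$, set $x\leftarrow y-\frac{\rho\varepsilon}{\Gamma^2}\operatorname{clip}(g;\Gamma)$ and end the iteration.
> 5. *(Null step.)* Replace $v$ by the point of least norm on the segment $[v,g]$, or by $g$ if $v$ is undefined. If $\|v\|\le\varepsilon/2$, **return** $a$.

### 4.1 Pathwise Localization

An iteration moves by at most $2\rho$, so an epoch stays within Euclidean distance $4J\rho$ of $a$. We require
$$4J\rho\le\frac{\varepsilon}{2L\sqrt\kappa}.\tag{4}$$
Suppose $f(a)-f^\star\le\Delta$. Since $N\ge1$, we have $\varepsilon\le G$, so this Euclidean ball lies in the ball of Lemma 1. On it, $\nabla f$ is $\kappa L$-Lipschitz in the Euclidean norm, and $\|\nabla f(y)-\nabla f(a)\|_{H^{-1}}\le\varepsilon/2$. As $v$ is a convex combination of such gradients and $H\succeq I$,
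$$\|\nabla f(a)\|_{H^{-1}}\le\|v\|+\varepsilon/2.\tag{5}$$
The stopping rule thus certifies stationarity in $H$ without knowing $H$.

### 4.2 Calibrating Parameters

Both lemmas assume (4) and $f(a)-f^\star\le\Delta$.

**Lemma 2** (Progress). *If $\kappa L\rho\varepsilon\le\Gamma^2$, every descent step and every clipped step lowers $f(x)$ by at least $\rho\varepsilon/8$.*

**Lemma 3** (Null steps). *After the $k$-th null step of an epoch, $\|v\|^2\le16\Gamma^2/k$.*

The proofs are in Appendix A.7. Lemma 3 calls for $J\asymp\Gamma^2/\varepsilon^2$, and (4) then fixes $\rho$. A smaller threshold shortens the epoch, but the condition of Lemma 2 becomes $\Gamma^4\gtrsim\sqrt\kappa\,\varepsilon^4$. We therefore choose
$$\boxed{\ \Gamma=\kappa^{1/8}\varepsilon,\qquad J=\lceil64\kappa^{1/4}\rceil,\qquad\rho=\frac{\varepsilon}{8JL\sqrt\kappa}.\ }\tag{6}$$

**Theorem 3** (Matching upper bound). *Under Assumptions 1 and 2, Algorithm 1 with parameters (6) returns a point $a$ with $f(a)\le f(0)$ and $\|\nabla f(a)\|_{H^{-1}}\le\varepsilon$ after*
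$$O\Big(\kappa^{3/4}\,\frac{L\Delta}{\varepsilon^2}\,\log2\kappa\Big)$$
*queries. Suppose also that $\|\nabla f\|_{H^{-1}}^2\ge2\mu(f-f^\star)$ on $\{f\le f(0)\}$, with a known $\mu\in(0,L]$. Then $k$ successive runs reach $f-f^\star\le2^{-k}\Delta$ using $O(k\,\kappa^{3/4}(L/\mu)\log2\kappa)$ queries. Neither statement requires $H$ to be diagonal.*

The proof is in Appendix A.7.

## 5 Discussion of the Results and Conclusion

Theorems 1 and 3 determine the deterministic, dimension-free price of an unknown diagonal metric up to logarithms, for both stationarity and PL minimization. Clipping can protect an adaptive denominator from rare shocks, but the curvature remains costly to exploit even without noise. Knowing that $H$ is diagonal does not improve the exponent.

High dimension is necessary for the lower bound. For $f$ that is $L$-smooth in $H$, trying every coordinate with every dyadic stepsize gains $\Omega(\varepsilon^2/(dL))$ per sweep until a stationary point is met. This costs $O(d^2N\log2\kappa)$ queries.

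Two questions remain. Theorem 2 does not cover randomized methods with perfectly exact answers or unbounded queries. Also, our hard instances have constant $\ell$, so we do not claim that the dependence on a growing $\ell$ is optimal.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
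- A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.
- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
- R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD. *COLT*, 2025.
- M. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
- J. Kim, C. Fan. Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596, 2026.
- D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- F. Kunstner, V. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
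- H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.
- Y. Liu, R. Pan, T. Zhang. AdaGrad under anisotropic smoothness. *ICLR*, 2025.
- A. Mazumder, A. Mohd, H. Rawat, A. Roy, M. Baranwal, P. Rathore. Why clipping matters in AdaGrad? Toward a high-probability theory under generalized smoothness. arXiv:2609.30276, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study*, 1975.
- P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

## Appendix A: Proofs

### A.1 Surrogates and Normalization

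A *block* is a set of $m$ coordinates. Let $a$ be its indicator vector divided by $\sqrt m$. Every coordinate starts out *flat*, and the adversary may permanently mark it *stiff*. In the end, $H$ equals $1$ on flat coordinates and is large on stiff ones.

Let $\mathcal C$ be the block's current flat set. Let $v$ be supported in the block and equal to $a$ on $\mathcal C$. Suppose the queries so far are $x_1,\dots,x_t$, with $t\le T$. The call $\operatorname{Sur}_k(v)$ chooses a vertex $\lambda$ of the polytope
$$\Big\{\lambda\in[0,16k]^{\mathcal C}:\ \sum_{i\in\mathcal C}(\lambda_i-1)=0,\ \ \sum_{i\in\mathcal C}(\lambda_i-1)x_{\tau,i}=0\ \text{ for all }\tau\le t\Big\},$$
which contains the all-ones vector. It returns the *surrogate* $\hat v$, equal to $\lambda_i/\sqrt m$ on $\mathcal C$ and to $v$ elsewhere. It then marks the support of $\lambda$ stiff.

**Lemma 4** (Surrogates). *Let $m\ge16k(T+1)$.*

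1. *The vector $\hat v$ is supported on stiff coordinates, and $\langle\hat v,x_\tau\rangle=\langle v,x_\tau\rangle$ for all $\tau\le t$.*
2. *A batch of $k$ calls $\operatorname{Sur}_k(v)$, made at any times, marks at most $m/8$ coordinates. The matrix whose rows are its outputs has operator norm at most $(\|v\|+4)\sqrt k$.*

*Proof.* Part 1 holds by construction.

For part 2 we use the standard fact that a vertex has at most as many entries strictly between the bounds as there are equations, here $T+1$. At most $m/(16k)$ entries equal $16k$. Each call therefore marks at most $m/(8k)$ coordinates.

Split each output into its part on previously stiff coordinates and its new part. The first parts have norm at most $\|v\|$, so their matrix has norm at most $\|v\|\sqrt k$. The new parts have disjoint supports and squared norms $\sum_i\lambda_i^2/m\le16k$. ∎

Let $\varphi(u)$ equal $0$ for $u\le0$, $u^2/2$ on $[0,1]$, and $u-1/2$ for $u\ge1$.

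**Lemma 5** (Normalization). *Let $E$ be $\beta$-smooth in a diagonal $H$ with $I\preceq H\preceq\kappa I$. Suppose $E(0)=0$ and $0<g_0\le\|\nabla E\|_{H^{-1}}\le g_1$ everywhere. Let $\Delta_0\ge1$ satisfy $2(\beta+g_1^2)\Delta_0/g_0^2\le N$. Then*
$$f(x)=\frac{\Delta}{\Delta_0}\,\varphi\big(E(\omega x)+\Delta_0+\tfrac12\big),\qquad\omega=\frac{\sqrt2\,\varepsilon\Delta_0}{g_0\Delta},$$
*belongs to $\mathcal F(L,\Delta,\varepsilon,\kappa)$. Wherever $E(\omega x)\ge-\Delta_0/4$, we have $f(x)\ge3\Delta/4$ and $\varphi'=1$.*

*Proof.* Clearly $f(0)=\Delta$. Each preconditioned gradient step lowers $E$ by at least $g_0^2/(2\beta)$, so $E$ is unbounded below and $f^\star=0$.

The smoothness constant of $f$ in $H$ is at most $(\Delta/\Delta_0)\omega^2(\beta+g_1^2)\le L$. Also $\|\nabla f\|_{H^{-1}}\ge\sqrt2\,\varepsilon\varphi'$, and $(\varphi')^2=\min\{1,2\varphi\}\ge\min\{1,\varphi/\Delta_0\}$. This gives (3). For the last claim, the argument of $\varphi$ is at least $3\Delta_0/4+1/2\ge1$. ∎

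It is therefore enough to construct $E$ and keep it above $-\Delta_0/4$. Below, "query" means the rescaled query $\omega x_t$.

### A.2 Proof of Proposition 1

Use one block with $m=d$, and answer $\nabla E=-a$ at every query. After $T$ queries, set $b=\operatorname{Sur}_1(a)$, so that $\|b\|\le4$. Give stiff coordinates the weight $H_{ii}=\kappa$. With $\mathcal U=\{\langle a,x_t\rangle:t\le T\}$, define
$$E(x)=-\langle a,x\rangle+h(\langle b,x\rangle),\qquad h(u)=\int_0^u\min\{1,\kappa\operatorname{dist}(w,\mathcal U)\}\,dw .$$
Since $\langle b,x_t\rangle=\langle a,x_t\rangle\in\mathcal U$, all answers are correct. Moreover $E(x_t)\ge-\int_{\mathbb R}(1-h')\ge-T/\kappa$.

We have $\|b\|_{H^{-1}}\le4/\sqrt\kappa$, and $\nabla E=-a$ on the flat coordinates. Lemma 5 thus applies with $\beta=16$, $g_1=5$, $g_0^2=1/2$ and $\Delta_0=N/164$. Finally, $T/\kappa\le\Delta_0/4$. Hence $f\ge3\Delta/4$ and $\varphi'=1$ at every query, so the gradient of $f$ there is a constant fixed in advance. ∎

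### A.3 A Chain with Bounded Gradient

**Lemma 6** (The chain). *Let $n=2^K$ with $K\ge1$. There are functions $\Phi_n(z_0,\dots,z_n)$ and $\pi_1,\dots,\pi_n:\mathbb R^2\to[-2,0]$ such that:*

1. *$\Phi_n(0)=0$. The functions $\Phi_n$ and $\pi_j$ are $CK$-Lipschitz and have $CK^2$-Lipschitz gradients.*
2. *$\|\nabla\Phi_n(z)\|\ge1/(24K)$ for every $z$.*
3. *If $z_n=0$, then $\Phi_n(z)\ge-(n+1)$.*
4. *If $j\ge1$ and $z_j=\dots=z_n=0$, then $\partial_i\Phi_n(z)=\pi_i(z_0,z_{i-1})$ for all $i\ge j$. Also, $\pi_i(\cdot,w)=0$ when $i\ge2$ and $w\le1/8$.*

*Proof.* Write $z=(t,y)$ with $t=z_0$. The function will reward increasing $t$ and charge tolls $r_j(t)$, each of which is cancelled by raising $y_j$. A dyadic arrangement keeps only $O(K)$ tolls active at once.

Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi(u)+\psi(1-u)=1$. Let $\Psi(u)=\int_{-\infty}^u\psi$. Then $\Psi$ is convex, $\Psi(u)\ge(u-\frac12)_+$, and equality holds for $u\ge1$.

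**Step 1: tolls.** For $1\le\tau\le n$, put $\tau_k=2^k\lceil\tau/2^k\rceil$ and
$$R_\tau(t)=\Psi(t-n)+\sum_{k=0}^{K-1}\big[\Psi(t-\tau_k)-\Psi(t-\tau_k-2^k)\big].$$
We have $\tau_0=\tau$, $\tau_K=n$ and $\tau_k\le\tau_{k+1}\le\tau_k+2^k$. Pairing consecutive terms gives
$$R_\tau'(t)\ge\psi(t-\tau),\qquad R_\tau'(t)=0\ \text{ for }t\le\tau.\tag{A.1}$$
Set $r_n=R_n$ and $r_j=R_j-R_{j+1}$ for $j<n$. For $j<n$,
$$r_j(t)=\sum_{k<K,\ 2^k\mid j}h_k(t-j),\qquad h_k(u)=\Psi(u)-2\Psi(u-2^k)+\Psi(u-2^{k+1}).$$
Each $h_k$ is nonnegative and supported in $[0,2^{k+1}+1]$, with $|h_k'|\le1$ and $|h_k''|\le C$. For each $k$, at most four multiples $j$ of $2^k$ put $t-j$ in this interval. Hence all but $4K+1$ of the $r_j$ vanish near any given $t$, and
$$\sum_j|r_j'|\le6K,\qquad\sum_j|r_j''|\le CK.\tag{A.2}$$
Convexity gives $\Psi(u)\le u/2$ on $[0,1]$, so $h_0\ge1/2$ on $[1,2]$. Also $r_n\ge1/2$ on $[n+1,\infty)$. Thus
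$$r_{j}(t)\ge\tfrac12\qquad\text{for }t\ge2\text{ and }j=\min\{\lfloor t\rfloor-1,n\}.\tag{A.3}$$

**Step 2: the function.** Let $A(u)=\psi(8u+2)$ and $\theta(u)=\psi(8u-1)$. Define $\gamma_1=1$ and
$$\gamma_j(y)=\psi\Big(\sum_{i=j-1}^n\theta(y_i)^2\Big)\ \ (j\ge2),\qquad Q(r,u)=\int_0^rA(u-w)\,dw,$$
$$\nu(y)=\Big(1+\sum_j\min\{y_j+\tfrac1{16},0\}^2\Big)^{1/2}-1.$$
The gates satisfy $\gamma_1\ge\dots\ge\gamma_n$. For $r\ge0$,
$$0\le Q\le\min\{r,(u+\tfrac14)_+\},\qquad\partial_rQ=A(u-r),\qquad\partial_uQ=A(u)-A(u-r).$$
Set
$$\Phi_n(t,y)=-t+2\sum_{j=1}^n\big[r_j(t)-\gamma_j(y)Q(r_j(t),y_j)\big]+\nu(y),$$
$$\pi_j(t,w)=-2\,\psi(\theta(w)^2)\big(1-A(-r_j(t))\big),$$
where the factor $\psi(\theta(w)^2)$ is omitted for $j=1$.

**Step 3: parts 1, 3 and 4.** The first two derivatives of $\gamma_j$ vanish unless $\sum_{i\ge j-1}\theta(y_i)^2<1$. By the chain rule, their operator norms are at most $C$. They also vanish unless $y_j<1/4$, in which case $Q(r_j,y_j)\le1/2$. The first two derivatives of $Q$ are bounded, and both $\nu$ and $\nabla\nu$ are $1$-Lipschitz. Summing over the active $j$ and using (A.2) proves part 1.

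If $y_n=0$, then $\Phi_n\ge-t+2(R_n(t)-\frac14)\ge-t+2(t-n-\frac12)_+-\frac12$. This proves part 3. Part 4 follows by differentiation, because $A(0)=1$, $\theta$ vanishes near $0$, and $\partial_i\nu=0$ when $y_i=0$.

**Step 4: part 2.** Every summand of $\Phi_n$ is nonincreasing in each $y_j$, so their $y$-derivatives cannot cancel. If some $y_j<-1/8$, then $\|\nabla\Phi_n\|\ge\|\nabla\nu\|\ge1/17$.

Otherwise $A(y_j)=1$ for all $j$. Put $q_j=\gamma_j(1-A(y_j-r_j))$, so that $-\partial_{y_j}\Phi_n\ge2q_j$. We are done unless every $q_j\le1/(48K)$, which we now assume. Summation by parts gives
$$\partial_t\Phi_n=-1+2S+2\sum_jq_jr_j',\qquad S=\sum_j(1-\gamma_j)r_j'=\sum_{\tau=2}^n(\gamma_{\tau-1}-\gamma_\tau)R_\tau'.$$
By (A.2), $|2\sum_jq_jr_j'|\le1/4$. If $t<2$, then $S=0$ by (A.1). If $t\ge2$, take $j$ from (A.3).

- If $y_j\ge1/4$, then $\gamma_\tau=1$ for $\tau\le j+1$, and $R_\tau'(t)=0$ for $j+2\le\tau\le n$. So $S=0$.
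- If $y_j<1/4$, then $A(y_j-r_j)=0$, so $\gamma_j=q_j\le1/48$. By (A.1), $S\ge1-\gamma_j\ge47/48$.

In every case $|\partial_t\Phi_n|\ge1/2$. ∎

### A.4 A Coordinate That Takes $\kappa^{3/4}$ Queries to Move

**Lemma 7** (Slow coordinate). *Let $D\ge2$ be a power of two, let $n=D^2=2^K$, and let $m\ge16D^3(T+1)$. Fix a period of $D^3$ consecutive times, either inside $\{1,\dots,T\}$ or starting at $T+1$. An adversary receiving $x_1,\dots,x_T\in\mathbb R^{(n+1)m}$ one at a time can build a function $Y$ and a diagonal $H$ with entries in $\{1,D^4\}$ such that:*

1. *$Y(0)=0$, $Y$ is $CK^2$-smooth in $H$, and $c/K\le\|\nabla Y\|_{H^{-1}}\le CK$ everywhere.*
2. *$Y(x_t)=0$ before the period, and $Y(x_t)\le1/8$ during it.*
3. *During and after the period, $Y(x_t)$ and $\nabla Y(x_t)$ are determined at time $t$.*

*Proof.* Use $n+1$ blocks with normalized indicators $a_0,\dots,a_n$, and write $\Phi=\Phi_n$.

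**Step 1: the adversary.** When the first query of the period arrives, set $u_0=a_0-\operatorname{Sur}_1(a_0)$. Label the times of the period lexicographically by $(j,s)$, with $1\le j\le n$ and $1\le s\le D$. On receiving query $(j,s)$, set
$$p_{j,s}=a_j-\operatorname{Sur}_D(a_j),\qquad\alpha_{j,s}=\operatorname{Sur}_{D^3}(u_0),\qquad\beta_{j,s}=\operatorname{Sur}_D(u_{j-1}).$$
If $s=D$, also set $u_j=p_{j,D+1}=a_j-\operatorname{Sur}_1(a_j)$. After time $T$, make any calls not yet made, and then set $b_j=\operatorname{Sur}_1(u_j)$ for $0\le j\le n$.

All calls are legitimate because $u_j=a_j$ on flat coordinates. Each block receives at most four batches, so at least half of it stays flat. Let $H=D^4=n^2$ on stiff coordinates and $H=1$ on flat ones. Let $U$ and $B$ have rows $u_j$ and $b_j$. By Lemma 4, both have norm at most $10$.

Define $Y(x)=-F(nx)/(32n)$, where $F=F_0+P$ and
$$F_0(x)=(1-n)\,\Phi(Bx)+n\,\Phi\Big(Bx+\tfrac1n(U-B)x\Big),$$
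$$P(x)=\frac1D\sum_{j=1}^n\sum_{s=1}^D\pi_j\big(\langle\alpha_{j,s},x\rangle,\langle\beta_{j,s},x\rangle\big)\,\sin\big(D\langle p_{j,s}-p_{j,s+1},x\rangle\big).$$

**Step 2: regularity.** The rows of $B$ are supported on stiff coordinates. Both arguments of $\Phi$ in $F_0$ therefore have norm at most $C\|x\|_H/n$. Thus, in the metric $H$, the function $F_0$ is $CK$-Lipschitz and $(CK^2/n)$-smooth.

Write $P(x)=D^{-1}\Pi(Mx)$, where $M$ has the rows $\alpha_{j,s}$, $\beta_{j,s}$ and $D(p_{j,s}-p_{j,s+1})$. By Lemma 4 and disjointness of the blocks, these three families have operator norms at most $CD^{3/2}$, $CD^{1/2}$ and $CD^{3/2}$. All the rows are supported on stiff coordinates, so
$$\|Mx\|\le CD^{3/2}D^{-2}\|x\|_H=CD^{-1/2}\|x\|_H.$$
The function $\Pi$ is a sum of $D^3$ terms in disjoint triples of variables. Hence $\|\nabla\Pi\|\le CKD^{3/2}$, and $\nabla\Pi$ is $CK^2$-Lipschitz. It follows that $P$ is also $CK$-Lipschitz and $(CK^2/n)$-smooth in $H$.

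On each flat coordinate of block $j$, the gradient of $F$ equals $m^{-1/2}\partial_j\Phi(Bx+(U-B)x/n)$. At least half of each block is flat, so Lemma 6(2) gives $\|\nabla F\|_{H^{-1}}\ge1/(24\sqrt2K)$. Since $F(0)=0$, rescaling proves part 1.

**Step 3: the answers.** Let $x=nx_t$ and $z=Ux$. The $b_j$ are chosen after all queries, so $Bx=z$. Hence
$$F_0(x)=\Phi(z),\qquad\nabla F_0(x)=U^\top\nabla\Phi(z).\tag{A.4}$$
Before the period, $x$ is orthogonal to every $u_j$ and $p_{j,s}$, so $F(x)=0$. After the period, $U$ and $P$ are fixed, so (A.4) determines the answer.

Now let $t$ have label $(j,s)$. For every $(j',s')\ge(j,s)$, Lemma 4 gives
$$\langle p_{j',s'},x\rangle=\langle p_{j',s'+1},x\rangle=0,\qquad\langle\alpha_{j',s'},x\rangle=z_0,\qquad\langle\beta_{j',s'},x\rangle=z_{j'-1}.$$
In particular $z_j=\dots=z_n=0$, so $z$ is known at time $t$. Each such term of $P$ has value $0$ and gradient
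$$\pi_{j'}(z_0,z_{j'-1})\,(p_{j',s'}-p_{j',s'+1}).$$
For $j'>j$ this vanishes by Lemma 6(4). For $j'=j$ the gradients telescope to $\pi_j(z_0,z_{j-1})(p_{j,s}-u_j)$. By Lemma 6(4), this cancels the multiple of $u_j$ in (A.4). Writing $P_<$ for the sum of the terms before $(j,s)$, we obtain
$$F(x)=\Phi(z)+P_<(x),$$
$$\nabla F(x)=\sum_{i<j}\partial_i\Phi(z)\,u_i+\pi_j(z_0,z_{j-1})\,p_{j,s}+\nabla P_<(x).$$
Every vector on the right has been built by time $t$. This proves part 3.

During the period $z_n=0$, and $|P|\le2n$ everywhere. Lemma 6(3) gives $F(x)\ge-4n$, so $Y(x_t)\le1/8$. This completes part 2. ∎

### A.5 Proof of Theorem 1

Let $D$ be the largest power of two with $D^4\le\kappa$. Put $\Lambda=\log(\kappa N)$. Let $n'$ be the largest power of two with $n'\le c_1N/\Lambda^8$, for a small absolute constant $c_1$. The assumption on $N$ ensures $n'\ge2$. Set
$$T=(n'-1)D^3,\qquad m=16D^3(T+1),\qquad d=1+n'(D^2+1)m.$$
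These have the sizes claimed.

Write $x=(x^0,x^1,\dots,x^{n'})$, where $x^0$ is one flat coordinate. Run the adversary of Lemma 7 on each $x^k$, $k\ge1$, with period $\{(k-1)D^3+1,\dots,kD^3\}$. Call the resulting function $Y_k$, let $H$ be the combined diagonal metric, and define
$$E(x)=\Phi_{n'}\big(x^0,Y_1(x^1),\dots,Y_{n'}(x^{n'})\big).$$
The $Y_k$ use disjoint coordinates. By the chain rule and Lemmas 6 and 7, $E(0)=0$, $E$ is $C\Lambda^4$-smooth in $H$, and
$$c\Lambda^{-2}\le\|\nabla E\|_{H^{-1}}\le C\Lambda^2.$$
For small enough $c_1$, Lemma 5 applies with $\Delta_0=8n'$.

Consider a query in period $k\le n'-1$. There $Y_i=0$ for $i>k$ and $Y_k\le1/8$. Lemma 6(4), with $j=k+1$, shows that $\partial_i\Phi_{n'}=0$ for all $i>k$. The value and gradient of $E$ therefore depend only on $x^0$ and on the values and gradients of $Y_1,\dots,Y_k$. These are already determined, so the adversary can answer exactly.

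Since $Y_{n'}=0$ at every query, Lemma 6(3) gives $E\ge-(n'+1)\ge-\Delta_0/4$ there. Lemma 5 and (3) finish the proof. ∎

### A.6 Proof of Theorem 2

Use the same construction, with $m$ a large multiple of $16D^3$, but choose the surrogates at random. In a call $\operatorname{Sur}_k(v)$, draw a uniform subset $W\subseteq\mathcal C$ of size $m/(16k)$ and set $\lambda=(|\mathcal C|/|W|)\mathbf 1_W$. The support and norm bounds of Lemma 4 still hold, so $f\in\mathcal F(L,\Delta,\varepsilon,\kappa)$. The calls occur in a fixed order and ignore the queries, so $f$ is independent of the method.

Let $x$ be any vector fixed before a call. The variance bound for sampling without replacement gives
$$\mathbb E\langle\hat v-v,x\rangle^2\le\|x\|^2/|W|\le16D^3\|x\|^2/m.\tag{A.5}$$

Write $f(x)=\Theta(\mathcal Lx)$, where $\mathcal Lx$ lists $x^0$ and the inner products of $x$ with all the vectors $u,b,p,\alpha,\beta$. The function $\Theta$ is Lipschitz, has a Lipschitz gradient, and does not depend on $m$. The number of calls and $\|\mathcal L\|$ are bounded independently of $m$.

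At time $t$, form a vector $w$ from $\mathcal Lx$ as follows. For each call made at time $t$ or later, in order, replace $\langle\hat v,x\rangle$ by the value assigned to $\langle v,x\rangle$. Call
$$s_t(x)=\big(\Theta(w),\ \mathcal L^\top\nabla\Theta(w)\big)$$
the *scripted answer*. The vector $w$ satisfies every identity used to compute the answers in Appendices A.4 and A.5. Hence $s_t(x)$ involves only sets drawn by time $t$, and $\Theta(w)\ge3\Delta/4$.

Let $s(x)=(f(x),\nabla f(x))$, $q=1/(10T)$ and $\eta=\min\{\sigma\sqrt q,\Delta/8\}$. Suppose first that the method receives scripted answers. Then $x_t$ depends only on its coins and on sets drawn before time $t$. By (A.5),
$$\mathbb E\|s_t(x_t)-s(x_t)\|^2\le C_0\bar R^2/m,$$
with $C_0$ independent of $m$. For large $m$, Markov's inequality shows that all $T$ errors are at most $\eta$ with probability at least $9/10$.

The actual oracle works as follows. If $\|s_t(x)-s(x)\|>\eta$, it returns $s(x)$. Otherwise it returns
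$$s_t(x)+\frac\zeta q\big(s(x)-s_t(x)\big),$$
where $\zeta$ is a fresh Bernoulli$(q)$ variable. This oracle is unbiased and has variance at most $\eta^2/q\le\sigma^2$.

With probability at least $4/5$, all scripted errors are at most $\eta$ and all $T$ Bernoulli variables vanish. The actual and scripted interactions then coincide, and $f(x_t)\ge3\Delta/4-\eta>\Delta/2$ for all $t\le T$. ∎

### A.7 Proofs for Section 4

*Proof of Lemma 2.* Whenever $v$ is defined at the start of an iteration, $\|v\|>\varepsilon/2$. A descent step therefore gains at least $\rho\|v\|/4\ge\rho\varepsilon/8$.

In a clipped step, $f(y)\le f(x)$, because either $y=x$ or $\chi(s_-)\le0$. The step from $y$ has length $\rho\varepsilon/\Gamma$ and follows a gradient of norm above $\Gamma$. By Euclidean $\kappa L$-smoothness, it gains at least
$$\rho\varepsilon-\frac{\kappa L\rho^2\varepsilon^2}{2\Gamma^2}\ge\frac{\rho\varepsilon}2.\qquad∎$$

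*Proof of Lemma 3.* The first null step gives $\|v\|\le\Gamma$, and $\|v\|$ never increases within the epoch.

Consider a later null step. Since $\chi(s_-)<\chi(s_+)$, some $s\in[s_-,s_+]$ satisfies $\langle\nabla f(x-se),e\rangle<\|v\|/4$. The interval has length at most $\rho/\kappa$, and $L\rho\le\varepsilon/8$ by (4). Therefore
$$\langle g,e\rangle\le\|v\|/4+\varepsilon/8\le\|v\|/2.$$
Using $\|g\|\le\Gamma$ and $\lambda=\|v\|^2/(8\Gamma^2)\in[0,1]$, we get
$$\|v+\lambda(g-v)\|^2\le(1-\lambda)\|v\|^2+4\lambda^2\Gamma^2=\|v\|^2-\frac{\|v\|^4}{16\Gamma^2}.$$
Each such step thus increases $\|v\|^{-2}$ by at least $1/(16\Gamma^2)$, and the claim follows. ∎

*Proof of Theorem 3.* The parameters (6) satisfy (4), and $\kappa L\rho\varepsilon/\Gamma^2=\kappa^{1/4}/(8J)\le1$. By Lemma 2 and induction, every epoch starts with $f(a)\le f(0)$, so the localization of Section 4.1 always applies. By (5), the returned point satisfies $\|\nabla f(a)\|_{H^{-1}}\le\varepsilon$.

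By Lemma 3, $J$ null steps force $\|v\|\le\varepsilon/2$. An epoch that does not return therefore contains at least $J$ descent or clipped steps. It lowers $f$ by at least
$$\frac{J\rho\varepsilon}8=\frac{\varepsilon^2}{64L\sqrt\kappa}.$$
There are thus at most $64\sqrt\kappa N+1$ epochs, each using $O(\kappa^{1/4}\log2\kappa)$ queries. This proves the first claim.

Under the PL inequality, start run $i=0,\dots,k-1$ at the previous output, with the same $L$ and with $\varepsilon_i^2=\mu2^{-i}\Delta$. Then $\varepsilon_i\le G$, so localization still applies. If the starting gap is at most $2^{-i}\Delta$, the run uses at most $64\sqrt\kappa L/\mu+1$ epochs. Its output has gap at most $\varepsilon_i^2/(2\mu)=2^{-i-1}\Delta$. Induction gives the second claim. No step used that $H$ is diagonal. ∎
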